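# Efficiently identifying one-clock timed automata from Θ(m log n) labeled examples

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a polynomial-time algorithm, TRACK, that identifies a *one-clock deterministic timed automaton* (1-DTA) in the limit from labeled timed strings. For a target with $n$ states and $m$ transitions, a characteristic set of $3m\log_2 n+16m$ strings of polynomial length suffices. The clock resets are hidden, time may be discrete or dense, and the bounds on the number and the length of the strings do not depend on the constants in the guards. The number of strings is optimal up to a constant factor, even among learners with unlimited running time.

Earlier work gave a polynomial bound for 1-DTAs in discrete time, and a bound of $O(mn)$ strings for the subclass of *deterministic real-time automata* (DRTAs), which reset the clock at every event. Our result shows that hiding the resets does not raise the order of the number of examples required.

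**Keywords** Timed automata · Identification in the limit · Characteristic sets · Data complexity

## 1 Introduction

We determine how many labeled examples are needed to identify a timed model with one clock. An example is a sequence of events with the delays between them, marked as accepted or rejected by an unknown system. A set of examples is *characteristic* for a learner if the learner returns a correct model whenever its data contain that set, whatever else they contain. Identification is efficient if the learner runs in polynomial time and has characteristic sets of polynomial size (de la Higuera 1997).

Verwer, de Weerdt and Witteveen (2012, Theorem 2) proved that their algorithm RTI identifies DRTAs efficiently. Their argument compares the target of each transition with each state, which takes $O(mn)$ examples. The recent algorithm of Habermehl and Loulergue (2026) has a bound of the same order. In discrete time, efficient identification extends to all 1-DTAs, and it fails for two clocks (Verwer et al. 2011). One clock is therefore the natural setting in which to ask for the exact amount of data.

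The difficulty with a 1-DTA is that the learner cannot see the clock. Two strings may reach the same state with different clock values, and their futures then agree only after a shift by an unknown amount of time. Moreover, a state that has been explored may be reached again and again with ever smaller clock values, each time revealing new behavior. A bound near $m$ leaves no room to pay for each possible shift or for each return.

We avoid both costs. We align two futures by the time after which waiting no longer changes them, and two examples reveal this time. We then describe transitions by laws that extend to smaller clock values free of charge until they fail. Resets are chosen only at the end, without further data.

Our results are as follows.

- Every learner needs $\Omega(m\log n)$ examples, already for DRTAs (Sect. 3).
- In discrete time, $O(m\log n)$ examples suffice to construct a correct 1-DTA in polynomial time (Sect. 4).
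- The same holds in dense time, where a 1-DTA language is determined by the strings whose delays are multiples of $1/3$ (Sect. 5).

Section 6 assembles the main theorem and specializes it to DRTAs. Related work (Sect. 7) and a discussion (Sect. 8) follow.

## 2 One-clock deterministic timed automata

The time domain $\mathbb T$ is $\mathbb N$ (*discrete*) or $\mathbb R_{\ge0}$ (*dense*). A *timed string* of length $k$ is a sequence $(a_1,t_1)\cdots(a_k,t_k)$ of symbols $a_i\in\Sigma$ and delays $t_i\in\mathbb T$. The empty string is $\lambda$. Logarithms are to base 2.

**Definition 1** (1-DTA) A *1-DTA* $A=\langle Q,\Sigma,\Delta,q_0,F\rangle$ has finite sets of states $Q$, symbols $\Sigma$ and transitions $\Delta$, a start state $q_0$, and accepting states $F$. A transition has a source, a target, a symbol and a *guard*, and it either *resets* or *keeps* the clock. A guard is a nonempty interval of $\mathbb T$ with endpoints in $\mathbb N\cup\{\infty\}$. For each source and symbol, the guards partition $\mathbb T$. A *DRTA* is a 1-DTA in which every transition resets.

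A *configuration* is a pair $(q,x)\in Q\times\mathbb T$. On reading $(a,t)$, it takes the $a$-transition from $q$ whose guard contains $x+t$. If the target is $q'$, the next configuration is $(q',0)$ after a reset and $(q',x+t)$ otherwise. The strings leading from $(q,x)$ to an accepting state form $L(q,x)$, and $L(A)=L(q_0,0)$.

We write $n=|Q|$ and $m=|\Delta|$, so $m\ge n|\Sigma|$. Discrete guards are written with a closed lower end, and $K$ is the largest lower end of a guard. An automaton with missing transitions is brought into this form by adding one state and at most $m+(n+1)|\Sigma|$ transitions.

*Example 1* The language $\{(a,t)(b,t'):t+t'\le100\}$ is accepted by a 1-DTA with four states, which keeps the clock on $a$. In discrete time, a DRTA for it needs more than 100 states.

A *sample* is a finite set of timed strings with rational delays, each labeled 0 or 1. Its size $\|S\|$ is its length in bits, including the alphabet. It is a sample *of* $L$ if label 1 marks exactly its strings that are in $L$.

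**Definition 2** (Characteristic set) A sample $C$ of $L$ is *characteristic* for an algorithm if, on all samples $S\supseteq C$ of $L$, the algorithm returns one and the same automaton, and this automaton accepts $L$.

## 3 Every learner needs Ω(m log n) examples

We first establish the bound to be matched. The proof applies the neighbor-counting argument of Kirkpatrick et al. (2019) to a family of DRTAs.

**Theorem 1** *Let $n\ge4$ and $m\ge n|\Sigma|$. In either time domain and for every algorithm, some DRTA with at most $n$ states and $m$ transitions accepts a language that has no characteristic set of fewer than $\frac m8\lfloor\log(n/2)\rfloor$ strings.*

*Proof* Put $d=\lfloor\log(n/2)\rfloor$ and $k=m-|\Sigma|(2^d+1)+1\ge m/4$. For each $B\subseteq\{0,\dots,d-1\}$, take a state $p_B$ that is accepting if and only if $0\in B$. On every symbol and delay, it moves to $p_{B'}$ with $B'=\{j\ge0:j+1\in B\}$. Thus $p_B$ accepts the strings whose length is in $B$.

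Add a rejecting start state. Its $a$-transitions have the $k$ guards $[0,1),[1,2),\dots,[k-1,\infty)$ and arbitrary targets $p_{B_1},\dots,p_{B_k}$. The other symbols lead to $p_\emptyset$. This gives $2^{kd}$ languages, and we may assume that a smallest characteristic set exists for each.

Let $W_{i,j}$ be the set of strings of length $j+1$ that begin with the $i$th $a$-transition. These sets are disjoint. Toggling the membership of $j$ in $B_i$ changes the language exactly on $W_{i,j}$. One of the two characteristic sets involved must meet $W_{i,j}$. Otherwise their union would be a sample of both languages, and the algorithm would have to return both.

So each $W_{i,j}$ meets at least half of the characteristic sets, and their average size is at least $kd/2$. □

## 4 Identifying one-clock automata

In this section time is discrete. We fix a target $A$ and write $L=L(A)$. The learner first builds a table that describes $L$ without mentioning a clock (Sects. 4.1–4.4). It then turns the table into a 1-DTA (Sect. 4.5).

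### 4.1 Residuals and their heights

A *residual* is a language $L(q,x)$. Waiting one time unit and reading $a$ immediately act on a residual $R$ by

$$\sigma R=(R\cap\{\lambda\})\cup\{(a,t)w:(a,t+1)w\in R\},\qquad f_aR=\{w:(a,0)w\in R\}.$$

In particular, $\sigma L(q,x)=L(q,x+1)$.

**Definition 3** (Height) A residual $R$ is *stationary* if $\sigma R=R$. Its *height* $h(R)$ is the least $d$ such that $\sigma^dR$ is stationary. We write $R'\preceq R$ if $R'=\sigma^dR$ for some $d\ge0$.

All clock values from $K$ on satisfy the same guards. Hence $h(R)\le K$, and

$$h(\sigma^dR)=\max(h(R)-d,0).\tag{1}$$

So $\preceq$ is a partial order, and for each $j\le h(R)$ there is exactly one residual of height $j$ below $R$. We denote it by $R{\downarrow}j$. Two residuals of the same state are always comparable.

A clock value $x$ is *inner* if $x+1$ is not the lower end of a guard of $A$. In that case $x$ and $x+1$ satisfy the same guards. At most $m-1$ values are not inner.

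Verwer et al. (2011) showed that strings of polynomial length distinguish 1-DTAs. We prove an explicit version that does not involve $K$.

**Lemma 1** *Distinct residuals differ on a string of length at most $8m^2n^3$.*

*Proof* Write $c\sim_kc'$ if the configurations $c,c'$ accept the same strings of length at most $k$. This relation is preserved when both clocks advance equally. It determines $\sim_{k+1}$, so the sequence is constant from its first repetition on. It suffices to count the distinct relations.

Call the configuration reached on $(a,0)$ the *$a$-successor*. Suppose that

$$(p,x)\not\sim_k(q,y)\quad\text{and}\quad(p,x+1)\sim_k(q,y+1).\tag{2}$$

Then $k\ge1$, and for some $a$ the $a$-successors of $(p,x)$ and $(q,y)$ are not related by $\sim_{k-1}$. Those of $(p,x+d)$ and $(q,y+d)$ are related for all $d\ge1$. We draw two conclusions, each by induction on $k$.

(i) *If $y$ and $y+1$ are inner, then $(q,y)\not\sim_k(q,y+1)\sim_k(q,y+2)$ is impossible.* This is an instance of (2) in which all three configurations take the same $a$-transition. The transition cannot reset, since the first two successors differ. So the same situation arises at its target for $k-1$.

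(ii) *If $x,x+1,y,y+1$ are inner, then (2) is impossible.* Consider the $a$-transitions from $p$ and $q$. They cannot both reset. If neither does, then (2) holds at their targets for $k-1$. If exactly one does, say the one to $p'$, then $(p',0)$ is related by $\sim_{k-1}$ to $(q',y+1)$ and $(q',y+2)$ but not to $(q',y)$. This contradicts (i).

Let $E_k(q)$ be the least $x$ with $(q,x)\sim_k(q,x+1)$. It is nondecreasing in $k$, and by (i) it takes fewer than $2m$ values. The indices $k$ therefore fall into at most $2mn$ phases in which $E_k$ is a fixed function $E$.

Within a phase, $(p,x)\sim_k(q,y)$ implies $\max(E(p)-x,0)=\max(E(q)-y,0)$. The numbers $j\le\min(E(p),E(q))$ with $(p,E(p)-j)\sim_k(q,E(q)-j)$ form an initial segment of $\mathbb N$. The lengths of these $n^2$ segments determine $\sim_k$. Each length is nonincreasing in $k$, and by (ii) it takes at most $2+4(m-1)$ values. So a phase contains at most $4mn^2$ distinct relations. □

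### 4.2 Reading a sample

A *pointer* is a pair $(u,d)$ of a timed string and a pending delay. We append a suffix to it by

$$(u,d)\cdot\lambda=u,\qquad (u,d)\cdot(a,t)w=u\,(a,t+d)\,w.$$

The pointer *names* the residual $[u,d]=\{e:(u,d)\cdot e\in L\}$. A *witness* for two pointers $\pi,\pi'$ is a suffix $e$ such that $\pi\cdot e$ and $\pi'\cdot e$ occur in the sample with opposite labels. Suffixes are ordered by length and then lexicographically, with smaller delays first.

The table construction reads the sample through two operations only.

- $\mathsf{guess}(w,\beta)$ returns the label of $w$ if $w$ is in the sample, and $\beta$ otherwise.
- A *scan* is given an interval of indices and a pair of pointers for each index. It returns the least index whose pair has a witness, together with the first such witness and its labels. If there is none, it *fails*.

One scan takes the greatest index instead. The routine $\mathsf{height}(u)$ finds the greatest $d$ such that $(u,d)$ and $(u,d+1)$ have a witness, and returns $d+1$. It returns 0 if there is no such $d$.

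In all our scans, the index is added to or subtracted from one delay in each pointer. The indices for which two given sample strings supply a witness thus form an interval, computable from their delays. So a scan takes polynomial time, however long its range.

The *ideal run* is the run on the infinite sample that labels all timed strings according to $L$. In this run, $\mathsf{guess}$ returns true labels, two pointers have a witness exactly if they name different residuals, and $\mathsf{height}(u)=h([u,0])$. A guess is *wrong* if it does not return $\beta$. Let $C_0$ consist of the string of every wrong guess and the two strings of every successful scan in the ideal run.

**Lemma 2** *On every sample $S\supseteq C_0$ of $L$, the run equals the ideal run.*

*Proof* We use induction on the operations. A guess that is right in the ideal run returns the true label whether or not its string is in $S$. The string of a wrong guess is in $S$. Every witness in $S$ is an ideal witness, so a failing scan still fails. A successful scan still finds its ideal witness, and finds none that it would prefer. □

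In the rest of Sect. 4 we consider the ideal run.

### 4.3 Tracks and pieces

*Tracks* A *track* $i$ stores a string $u_i$, its label, and the height $H_i$ of $[u_i,0]$. It represents the residuals

$$R_i(j)=[u_i,H_i-j],\qquad 0\le j\le H_i.$$

We call $R_i(H_i)$ its *top*. A track is *lengthened* by replacing its top with a $\preceq$-larger residual. This leaves the existing $R_i(j)$ unchanged.

The tracks are the leaves of a binary tree. Each internal node carries a test $(j,e)$, where $j$ is the *level* of the node and $e$ is a suffix. We maintain three invariants.

- **(I1)** Levels do not decrease along a path from the root.
- **(I2)** If track $i$ is in the $\beta$-subtree of a node $(j,e)$, then $H_i\ge j$, and $e\in R_i(j)$ if and only if $\beta=1$.
- **(I3)** The tracks below a node of level $j$ have the same residuals at all heights less than $j$.

If the lowest common ancestor of distinct tracks $i,i'$ has level $j_0$, it follows that

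$$R_i(j)=R_{i'}(j)\iff j<j_0\qquad(j\le\min(H_i,H_{i'})).\tag{3}$$

Since $j_0\le\min(H_i,H_{i'})$, the tops are pairwise incomparable. They thus belong to different states of $A$, and there are at most $n$ tracks.

Algorithm 1 places a residual on a track. It is always called on behalf of a *piece* $P$, defined below, which remembers the outcomes of its earlier tests.

**Algorithm 1** Placing a residual: $\mathsf{locate}(P,w,h)$

**Require:** $h=h([w,0])$
**Ensure:** the returned track contains $[w,0]$

1. Walk down from the root. At a node $z=(j,e)$ with $j\le h$, follow the outcome stored for $(P,z)$. If there is none, first store the outcome $\mathsf{guess}((w,h-j)\cdot e,\beta)$, where $\beta$ is the result of the previous guess at $z$ (initially 0). At a node of level greater than $h$, go to the leftmost leaf below it. Let $i$ be the leaf *reached*.
2. Scan the pairs $(w,h-j),(u_i,H_i-j)$ for $0\le j\le\min(h,H_i)$.
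3. If the scan fails, then set $u_i:=w$ and $H_i:=h$ in case $h>H_i$, and return $i$.
4. Otherwise, let $j,e$ be its result. Create a track $i'$ with string $w$, height $h$ and label $\mathsf{guess}(w,0)$. Let $z$ be the first node on the path to $i$ that is a leaf or has level greater than $j$. Insert a node $(j,e)$ above $z$, with children $z$ and $i'$ placed according to the two labels. Return $i'$.

*Pieces* For a track $i$ and a symbol $a$, put $g(j)=f_aR_i(j)$. This residual is named by $(w_j,0)$, where $w_j=u_i(a,H_i-j)$. We cover $[0,H_i]$, from 0 upward, by intervals $P=[b,c]$ called *pieces*. Each stores $h_P=h(g(b))$ and obeys one of two laws.

- In a *flat* piece, $g(j)=g(j-1)$ for $b<j\le c$.
- In a *sliding* piece, $h_P\ge1$ and $\sigma g(j)=g(j-1)$ for $b<j\le c$.

By (1), the height of $g(j)$ is $h_P$ in a flat piece and $h_P+j-b$ in a sliding piece. We call this number $h_P(j)$. In Example 1, the track of $L$ has height 101, and its pieces for $a$ are the flat piece $[0,0]$ and the sliding piece $[1,101]$.

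**Algorithm 2** Building the table

**Ensure:** $f_aR_i(j)=R_{\mathrm{tr}(P)}(h_P(j))$, where $P$ is the piece of $(i,a)$ that contains $j$

1. Create track 1 with string $\lambda$, height $\mathsf{height}(\lambda)$ and label $\mathsf{guess}(\lambda,0)$.
2. Take the first pair $(i,a)$ whose pieces do not cover $[0,H_i]$. Stop if there is none.
3. If $(i,a)$ has no open piece, let $b=c$ be its least uncovered height. Open the flat piece $P=[b,c]$ with $h_P:=\mathsf{height}(w_b)$, and go to step 6.
4. Let $P=[b,c]$ be the open piece of $(i,a)$. If $b=c$ and $h_P\ge1$, scan the single pair $(w_b,0),(w_{b+1},0)$. If this scan succeeds, make $P$ sliding.
5. Let $\varepsilon=1$ if $P$ is sliding and $\varepsilon=0$ otherwise. Scan the pairs $(w_{j-1},0),(w_j,\varepsilon)$ for $c<j\le H_i$. If the scan returns $j$, set $c:=j-1$ and close $P$. If it fails, set $c:=H_i$.
6. Set $\mathrm{tr}(P):=\mathsf{locate}(P,w_c,h_P(c))$ and go to step 2.

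### 4.4 Properties of the table construction

**Proposition 1** *The invariants hold throughout, and the table is correct when Algorithm 2 stops.*

*Proof* Step 5 extends a piece only as far as its law holds. The successive residuals located for one piece are therefore $\preceq$-nondecreasing. The outcome of a test $(j,e)$ on $R$ depends only on $R{\downarrow}j$, so stored outcomes remain true.

Consider a call of $\mathsf{locate}$ with $R=[w,0]$. If its scan fails, then $R$ is comparable with the top of $i$. Step 3 puts $R$ on track $i$ and preserves the invariants.

Otherwise $R$ agrees with track $i$ at all heights less than $j$, and differs from it on $e$ at height $j$. The choice of $z$ gives (I1). All tracks below $z$ reach height $j$ and agree with $i$ up to and including it, by (I2) and (I3). So (I2) and (I3) hold at the new node. Its ancestors have level at most $j\le h$, so the walk passed them with the true outcomes for $R$. This gives (I2) at the ancestors. They satisfy (I3) because $R$ agrees with $i$ below height $j$.

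Finally, for $j\in P=[b,c]$ we have $g(j)\preceq g(c)$, and $g(c)$ lies on track $\mathrm{tr}(P)$. Hence so does $g(j)$. □

**Proposition 2** *Algorithm 2 creates at most $2m$ pieces and stops after at most $4m+5mn|\Sigma|$ iterations. Every $u_i$ has length less than $5mn$.*

*Proof* We prove the bounds for an arbitrary finite initial part of the run. At its end, write the tops as $L(q_i,x_i)$. The states $q_i$ are distinct, and $R_i(j)=L(q_i,x_i+H_i-j)$.

Each $a$-transition of $q_i$ thus corresponds to an interval of heights. If it resets, $g$ is constant on this interval. If it keeps the clock, then $\sigma g(j)=g(j-1)$ within the interval. The interval then splits into a lower part, where $g$ is stationary and constant, and an upper part, where $g$ has positive height. Call the resulting intervals *blocks*. Over all tracks and symbols, there are at most $2m$ blocks.

Suppose a piece starts at $b$, and $b+1$ is in the same block. Then step 4 gives the piece the law of that block, and step 5 cannot close it before the end of the block. So at most one piece starts in each block.

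Next, *mark* $L$, the residual $R_i(b)$ whenever a piece is opened at $b$, and $R_i(c)$ whenever one is closed at $c$. Write each marked residual as $L(q,x)$, with $L=L(q_0,0)$, and let $X$ be the set of clock values used. Then $|X|\le4m+1$ and $0\in X$. The set

$$Z=\{L(q,x):q\in Q,\ x\in X\}$$

has at most $5mn$ elements and is closed under every $f_a$.

Every located residual is $f_aR$, where $R$ is marked or is a current top. By induction, every residual that is ever a top lies in $Z$. None becomes a top twice, because a new top is not below any earlier one. So there are at most $5mn$ tops in all. The string of each new top is one symbol longer than that of an earlier top, which gives the length bound.

Each iteration opens a piece, closes one, or extends one to the current top. The last case occurs at most once per top and symbol. □

A piece may be located many times, and the tree changes in between. The next proposition shows that all these calls together are cheap.

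**Proposition 3** *Step 1 of $\mathsf{locate}$ makes at most $(2m+n-1)\log n+n-1$ wrong guesses in total.*

*Proof* Say that a call is *decisive* if it creates a track or is the last call for its piece. For each decisive call, put a token on the leaf reached in its step 1. There are $N\le2m+n-1$ tokens. For an internal node $z$ of the final tree, let $N_\beta(z)$ count the tokens in its $\beta$-subtree. Insertions never remove a leaf from such a subtree.

Suppose that a call for $P$, on a residual $R$, passes $z$ with a stored or newly obtained outcome $\beta$ and reaches leaf $i$. If the call is not decisive, then $R$ lies on track $i$ afterwards. The next call for $P$ is on some $R'\succeq R$. By (I1), every node then on the path from the root to $z$ has a level $j\le h(R)$. At such levels,

$$R'{\downarrow}j=R{\downarrow}j=R_i(j).$$

By (I2), the next call also passes $z$ with outcome $\beta$. Repeating this argument, we find a decisive call for $P$ that puts its token in the $\beta$-subtree of $z$.

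Each piece guesses at most once at $z$. Hence at most $N_\beta(z)$ guesses at $z$ return $\beta$. Apart from the first, a guess is wrong only if its result differs from the previous one. The number of wrong guesses at $z$ is therefore at most $1+2\min(N_0(z),N_1(z))$.

Let $\eta$ be the binary entropy function and $N(z)=N_0(z)+N_1(z)$. Concavity gives $\eta(p)\ge2\min(p,1-p)$, so

$$\sum_z2\min(N_0(z),N_1(z))\le\sum_{z:N(z)>0}N(z)\,\eta\!\left(\frac{N_0(z)}{N(z)}\right).$$

By the chain rule, the right side is $N$ times the entropy of the leaf holding a uniformly random token. This is at most $N\log n$. There are at most $n-1$ internal nodes, and the bound follows. □

**Lemma 3** *The set $C_0$ has at most $3m\log n+16m-1$ strings. They have length at most $13m^2n^3$ and delays at most $2K$.*

*Proof* Besides the guesses of Proposition 3, we count:

- two strings for $\mathsf{height}(\lambda)$;
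- at most three successful scans per piece, one in each of steps 3–5 of Algorithm 2, giving $12m$ strings;
- at most $n-1$ successful scans in $\mathsf{locate}$, giving $2n-2$ strings;
- at most $n$ labels of tracks.

The total is at most $(2m+n-1)\log n+12m+4n-1$, and $n\le m$.

Each string is a pointer followed by $\lambda$ or by a first witness. The pointer has length at most $5mn$ and delays at most $K$. The witness has length at most $8m^2n^3$ by Lemma 1. Its delays are at most $K$, since lowering a larger delay to $K$ changes no transition in any run. □

### 4.5 Choosing the resets

The table is not yet a 1-DTA, because a sliding piece can shift heights by an arbitrary amount. We store these shifts in the states, and must make sure that only few of them occur.

The new states are pairs $s=(i,\theta)$ of a track and a natural number. The state $s$ is accepting if track $i$ has label 1. The *value* of a configuration $(s,y)$ with $y\ge\theta-H_i$ is

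$$V_s(y)=R_i(\max(\theta-y,0)).$$

Thus $V_s(y+1)=\sigma V_s(y)$. The start state is $(1,h(L))$, whose value at clock value 0 is $L$.

Fix $s$ and $a$, and put $G(y)=f_aV_s(y)$. The table expresses $G(y)$ as some $R_{i'}(j')$. At clock value $y$ we may *reset* and go to $(i',j')$, or *keep* the clock and go to $(i',j'+y)$. Both moves lead to a configuration of value $G(y)$. By induction on the input, the automaton accepts $L$ whichever moves we choose.

Say that $y$ *slides* if $G(y+1)=\sigma G(y)\ne G(y)$. This can be decided from the table by (3). For a parameter $M\ge1$, we use the following rule.

> **Rule $M$.** Keep the clock at $y$ if and only if $y,y+1,\dots,y+M-1$ all slide.

**Lemma 4** *Let $V_z(0)=L(p_0,x_0)$. Let $y\mapsto y^*\ge y$ be a nondecreasing map on a set $Y\subseteq\mathbb N$ such that $x_0+y^*$ is always inner. Suppose the clock is kept at $y\in Y$ only if $y,\dots,y^*$ all slide. Then at most $n^2+1$ states can be reached from $(z,0)$ by keeping the clock at values in $Y$.*

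*Proof* Consider such a run $z=s_0,s_1,\dots,s_k$, with $s_r=(i_r,\theta_r)$ and clock values $y_1\le\dots\le y_k$. The target may reset along the corresponding run, so we follow it at the later values $y_r^*$ instead. Put $v_0=0$ and $v_r=y_r^*$. We construct states $p_r$ of $A$ with

$$V_{s_r}(y)=L(p_r,x_0+y)\quad\text{for all }y\ge v_r.$$

This holds for $r=0$. For $r\ge1$, let $G$ belong to $s_{r-1}$ and the $r$th symbol $a$. Since $y_r,\dots,v_r$ slide, we have $V_{s_r}(v_r)=G(v_r)$. This residual has positive height and differs from $G(v_r+1)$.

As $v_r\ge v_{r-1}$, the residuals $G(v_r)$ and $G(v_r+1)$ belong to the $a$-successors of $(p_{r-1},x_0+v_r)$ and $(p_{r-1},x_0+v_r+1)$. These configurations take the same transition, because $x_0+v_r$ is inner. The transition therefore keeps the clock, and its target serves as $p_r$.

Comparing the positive heights in $V_{s_r}(v_r)=L(p_r,x_0+v_r)$ gives

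$$\theta_r=h(L(p_r,0))-x_0.$$

So for $r\ge1$ there are at most $n$ choices for $\theta_r$, and at most $n$ for $i_r$. □

**Proposition 4** *A 1-DTA for $L$ can be computed from the table in time polynomial in $m$ and $\log(K+2)$.*

*Proof* Consider Rule $M$ on a piece $P=[b,c]$. At heights $j\ge b+M$, a flat piece always resets to $(\mathrm{tr}(P),h_P)$. A sliding piece always keeps the clock there and goes to $(\mathrm{tr}(P),h_P+\theta-b)$. All $y\ge\theta$ give the same resetting move. Hence each state needs at most $2m(M+1)$ guards per symbol. The target of a reset depends only on the piece and the height, so there are at most $2mM$ reset targets in all.

Try $M=1,2,\dots$ in turn. For the start state, and for each reset target that is encountered, explore the states reachable from it at clock value 0 without resets. Process them in order of the least clock value at which they can be entered, as in Dijkstra's algorithm. Abandon $M$ if one exploration finds more than $M^2+1$ states. A move that keeps the clock has $y<\theta$ and so raises $\theta$ by at most $K$. All numbers thus have polynomially many bits.

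The value $M=m$ is not abandoned. To see this, let $y^*$ be the least value at least $y$ for which $x_0+y^*$ is inner. Then $y^*\le y+m-1$, and Lemma 4 applies with $Y=\mathbb N$.

Return the automaton for the first successful $M$. Clock values below the least one found for a state never occur in it, and we cover them by extending its lowest guards down to 0. □

## 5 Dense time

For a dense-time 1-DTA $A$, let $\hat A$ be the discrete 1-DTA obtained by replacing each guard $\gamma$ with $\{x\in\mathbb N:x/3\in\gamma\}$. It describes $A$ on delays that are multiples of $1/3$. It has the same $n$ and $m$, and its largest constant is at most $3K+1$.

The automaton $\hat A$ is *aligned*: all values $x\equiv1\pmod3$ are inner. Conversely, every aligned 1-DTA has the form $\hat A$. We recover $A$ by reading $3k$ as the point $k$, and $\{3k+1,3k+2\}$ as the interval $(k,k+1)$.

Doveri et al. (2026) observed that multiples of $1/2$ do not determine a 1-DTA language. Multiples of $1/3$ do.

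**Lemma 5** *If $L(\hat A)=L(\hat B)$ for dense-time 1-DTAs $A$ and $B$, then $L(A)=L(B)$.*

*Proof* Put $\hat x=3x$ for $x\in\mathbb N$, and $\hat x=3\lfloor x\rfloor+1$ otherwise. This map is nondecreasing, and $x$ and $\hat x$ satisfy corresponding guards. For a configuration $c=(p,x)$ of either automaton, let $\rho(c)$ be the discrete residual $L(p,\hat x)$.

Relate $c=(p,x)$ and $c'=(q,y)$ if $\rho(c)=\rho(c')=R$ and, in addition, $x-y\in\mathbb Z$ or $R$ is stationary. The start configurations are related, and related configurations agree on acceptance. It remains to show that delays and transitions preserve the relation.

If $x-y\in\mathbb Z$, a delay increases $\hat x$ and $\hat y$ equally. If $R$ is stationary, a delay changes neither residual.

After an immediate $a$-transition, both residuals equal $f_aR$. If both new clock values are integers, we are done. Otherwise, say $x\notin\mathbb N$ and the transition of $c$ keeps the clock. Since $\hat x$ is inner, $f_a\sigma R=\sigma f_aR$. There are three cases.

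- If $R$ is stationary, this equation shows that $f_aR$ is stationary.
- If $x-y\in\mathbb Z$ and $c'$ keeps the clock, the difference remains an integer.
- If $x-y\in\mathbb Z$ and $c'$ resets, then $f_a\sigma R=f_aR$, since $\hat y$ is inner. So $f_aR$ is stationary. □

It therefore suffices to learn $L(\hat A)$, provided that the automaton we return is aligned.

**Proposition 5** *If the target in Sect. 4 is aligned, then an aligned 1-DTA for $L$ can be computed from the table in time polynomial in $m$ and $\log(K+2)$.*

*Proof* All congruences are modulo 3. Let $Y=\{y:y\not\equiv2\}$, and for $y\in Y$ put $y^*=3\lfloor y/3\rfloor+1$. Replace Rule $M$ with the following rule.

> At $y\in Y$, keep the clock if and only if $y,\dots,y^*$ all slide. At $y\equiv2$, use the transition chosen for $y-1$.

Explore as before, taking transitions only at values in $Y$. We claim that every configuration $(s,y)$ found is *good*, meaning that $V_s(y)=L(q,x)$ for some $q$ and some $x\equiv y$. The start configuration is good, and delays preserve goodness. Any configuration with a stationary value is good, since $x$ may then be increased freely.

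Consider a transition from a good configuration. If $y\equiv0$, the new clock values of both automata are congruent to 0, whether or not they reset. If $y\equiv1$, then $x$ is inner, and there are three cases.

- The target resets. Then $G(y+1)=G(y)$, and we reset too.
- The target keeps the clock and $G(y)$ is stationary. Then $G(y+1)=G(y)$, and we reset to a configuration with a stationary value.
- The target keeps the clock and $G(y)$ is not stationary. Then $y$ slides, and we keep the clock too.

In each case the new configuration is good, which proves the claim.

The cases also show that, for $y\equiv1$, we have $G(y+1)=G(y)$ when we reset and $G(y+1)=\sigma G(y)$ when we keep the clock. So the transition copied to $y+1$ leads to a configuration of the correct value. By induction, every reachable configuration is either found or one time unit after a found configuration with clock value congruent to 1. Hence the automaton accepts $L$. It is aligned by construction.

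Each exploration starts in a good configuration $(z,0)$, so we may take $x_0\equiv0$ in Lemma 4. Then $x_0+y^*$ is inner, and the exploration finds at most $n^2+1$ states. Since $y^*\le y+1$, reset targets and guards are bounded as for Rule 2, except that copying may move the end of a guard by one. □

## 6 Properties of TRACK

Algorithm 3 combines the constructions. It uses a fixed polynomial $T$, chosen in the proof below, to cut off runs on uninformative samples.

**Algorithm 3** Identifying 1-DTAs: TRACK

**Require:** a sample $S$
**Ensure:** the returned automaton is consistent with $S$

1. In discrete time, run Algorithm 2 on $S$ and apply Proposition 4.
2. In dense time, select the strings of $S$ whose delays are multiples of $1/3$, and triple these delays. Run Algorithm 2, apply Proposition 5, and convert the result to dense time.
3. If this produces an automaton consistent with $S$ within $T(\|S\|)$ steps, return it.
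4. Otherwise return the prefix-tree DRTA that accepts exactly the positive strings of $S$.

In dense time, step 4 uses rational endpoints. Some such allowance is necessary, since integer guards cannot separate $(a,1/3)$ from $(a,2/3)$.

**Theorem 2** *In both discrete and dense time, TRACK runs in polynomial time and returns an automaton consistent with its input. Let $L$ be accepted by a 1-DTA with $n$ states, $m$ transitions and largest constant $K$. Then $L$ has a characteristic set for TRACK of at most*

$$3m\log n+16m$$

*strings. Each has length at most $13m^2n^3$, and its delays are multiples of $1/3$ that do not exceed $2K+1$. On samples of $L$ containing this set, the output is a 1-DTA in the sense of Definition 1, of size polynomial in $m$ and $\log(K+2)$.*

*Proof* The time bound and consistency follow from steps 3 and 4.

Take the set $C_0$ of the target. In dense time, take that of $\hat A$ and divide its delays by 3. Add the single labeled string $(a,K)^m$, and call the result $C$. Lemma 3 gives the stated bounds on $C$.

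Let $S\supseteq C$ be a sample of $L$. By Lemma 2, Algorithm 2 performs the ideal run. By Propositions 1, 4 and 5 and Lemma 5, the resulting automaton accepts $L$. It is consistent with $S$ and does not depend on $S$.

By Propositions 2, 4 and 5, the computation takes time polynomial in $m$, $\log(K+2)$ and $\|S\|$. The added string makes the first two quantities $O(\|S\|)$. So one polynomial $T$, independent of the target, bounds this time, and step 3 returns the automaton. □

By Theorem 1, the number of strings cannot be improved by more than a constant factor. In the setting of RTI, we can also keep the output within the class of DRTAs.

**Corollary 1** *In discrete time, there is a polynomial-time algorithm that always returns a consistent DRTA and has characteristic sets of at most $3m\log n+16m$ strings for DRTAs with $n$ states and $m$ transitions. On samples containing these sets, it returns a DRTA for the target language with the fewest states.*

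*Proof* In Sect. 4.5, always reset, and use (3) to identify states with equal values at clock value 0. The reachable states then correspond to the distinct languages $[u,0]$. Every DRTA for $L$ needs a state for each of these, so there are at most $n$. Different heights in a sliding piece have different targets, so at most $n$ of its heights are used. The construction is therefore polynomial, and the rest of the proof of Theorem 2 applies unchanged. □

## 7 Related work

The closest results are those of Verwer et al. (2011, 2012) described in the introduction. Theorem 2 covers the larger class of the first paper, adds dense time, and replaces the polynomial bound on the number of examples by the optimal order.

DRTAs can also be viewed as symbolic automata with interval guards. Fisman et al. (2023) proved efficient identifiability for such automata, and Habermehl and Loulergue (2026) reduced the characteristic sets to quadratic size. These models carry no clock value from one transition to the next. As Example 1 illustrates, they can be exponentially larger than 1-DTAs.

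In query learning, An et al. (2020) treat dense-time 1-DTAs. Their algorithm is exponential unless the teacher reveals the resets. Xu et al. (2022) search for resets with a constraint solver, again with an exponential worst case. They compare two strings by lengthening the first delay of a suffix, as our pointers do, but they derive the shift from conjectured resets. Doveri et al. (2026) characterize a 1-DTA language by its half-integral strings together with a reset function. The rounding in Lemma 5 is modeled on theirs, and both rest on the regions of Alur and Dill (1994).

Several of our general tools are borrowed. The tree of tests is the classification tree of Kearns and Vazirani (1994), with the insertion rule of Patricia tries (Morrison 1968). Obtaining a characteristic set by recording a run of a learner is due to Goldman and Mathias (1996). Charging only for wrong predictions goes back to Barzdin and Freivalds (1972), and is the measure used in self-directed learning (Goldman and Sloan 1994). As ten Cate et al. (2026) note for temporal logic, the result of Barzdin and Freivalds yields characteristic sets of polynomial cardinality. That method does not provide an efficient learner, and its bound grows with the bit length of the target, which here includes the constants. For untimed automata on strings of one fixed length, Birkendorf et al. (2000) obtained bounds of order $|\Sigma|n\log n$ in the related model of learning from smallest counterexamples.

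## 8 Discussion

The worst-case number of examples needed to identify a 1-DTA is $\Theta(m\log n)$, and a polynomial-time learner attains it. The order is the same for discrete and dense time, and the same as for automata that always reset. Since two clocks already force exponentially long examples (Verwer et al. 2011), the theorem cannot be extended to more clocks.

The result has three limitations. First, it optimizes the number of examples, and we do not claim that the bound on their length is tight. Second, the returned 1-DTA has polynomial size but need not be a smallest one. Third, the guarantee concerns samples that contain a particular set of strings. On other samples, TRACK may return a prefix tree where RTI would generalize. Any consistent polynomial-time learner can take the place of step 4 without affecting the characteristic sets. Whether heights also provide useful evidence on randomly drawn data remains to be tested.
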